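# Exact limits of randomization-based inference for distributions and quantiles of individual treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bounds for the distribution of individual treatment effects are usually judged against the Makarov bounds, which are sharp given the two marginal distributions. We determine the actual limit of finite-sample valid, randomization-based inference, and find that it can be different. Suppose that a completely randomized experiment enrolls a random fraction $f$ of a finite population without tied outcomes. The joint distributions of potential outcomes that no valid procedure can consistently exclude are exactly the mixtures that put weight $(2-1/f)_+$ on the truth and the remaining weight on an arbitrary coupling of the marginals. Thus the Makarov bounds are the limit when at most half of the population is enrolled. Above one half they can be beaten, and at $f=1$ the limit is the true distribution of effects. The procedures that show this use no covariates and are valid for all potential outcomes. One explicit procedure recovers heterogeneous effect distributions throughout a nonparametric class of regular populations. We also find the exact limit for effects in the whole population, where the transition occurs when the population size is of the order of the squared sample size.

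## 1. Introduction

### 1.1. Sharp bounds for individual treatment effects

The share of units that a treatment helps depends on the joint distribution of the two potential outcomes (Heckman et al. 1997). Under independent sampling from a superpopulation, an experiment is informative only about the two marginals. The best possible conclusions are then the bounds of Makarov (1982) and Rüschendorf (1982), developed for treatment effects by Fan and Park (2010). These bounds are wide. If normal outcomes all rise by half a standard deviation, they guarantee a benefit for only 20% of the units.

### 1.2. Finite population inference for effect distributions

Caughey et al. (2023) and Su and Li (2024) constructed confidence bounds for effect quantiles that rely on randomization alone. Chen and Li (2024) made these bounds much tighter and extended them to experiments that sample from a finite population. Kim et al. (2026) combined several rank statistics.

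Chen and Li closed by asking how accurate such methods are, and in particular whether they converge to the sharp bounds. Du and Li (2026) showed that, with a Kolmogorov–Smirnov statistic, the confidence bounds are asymptotically no worse than the Makarov bounds. This settles the question of accuracy only if those bounds are also the limit for a finite population.

There is reason to check. For binary outcomes, the randomization distribution depends on the joint distribution of the potential outcomes (Copas 1973; Christy and Kowalski 2024). Chen, Roth and Spiess (2025) proved that this joint distribution is formally identified, but that a single experiment reveals very little about it. Kline and Masten (2025) discuss other notions of finite population identification. To our knowledge, the limit of valid inference for general outcomes has not been determined.

### 1.3. Our contributions

Let $n$ units be sampled from $N$, with $n/N\to f$, and put $w=(2-1/f)_+$. For populations without ties, we show that the best limit of a valid lower confidence bound on the share of experimental units with effects above $c$ is

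$$
w\times(\text{true share})+(1-w)\times(\text{Makarov bound}). \tag{1}
$$

We obtain (1) from an exact description of what can be learned about the whole joint distribution.

The impossibility half holds at every population, with or without ties. It shows that procedures reaching the Makarov bounds have the best possible limit whenever $f\le 1/2$. The other half rests on a new finite-sample confidence set, which uses the randomization to verify conjectures about how the potential outcomes are paired.

At a general population, attaining (1) requires that the population be on a prespecified list, which may have $e^{o(n)}$ entries. We therefore also give one explicit procedure that needs no such knowledge. It beats the Makarov bounds on a nonparametric class of populations that are more regular than independent samples. Finally, we find the exact limit for effects among all $N$ units.

Section 2 gives the framework. Section 3 constructs the confidence set, and Section 4 derives the limits. Section 5 gives an illustration and Section 6 concludes. All proofs are in the supplementary material.

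## 2. Framework and notation

### 2.1. Potential outcomes, sampling and assignment

A *table* lists the potential outcomes $(Y_i(1),Y_i(0))$ of $n$ units. The effect for unit $i$ is $\tau_i=Y_i(1)-Y_i(0)$. A completely randomized experiment (CRE) assigns $n_{\rm t}$ units to treatment and $n_{\rm c}=n-n_{\rm t}$ to control. Write $p=n_{\rm t}/n$, $q=1-p$ and $\kappa=\min(p,q)>0$. Units appear in random order and have no covariates or identifiers. The data therefore reduce to the multisets of treated and control outcomes.

For asymptotic statements, the table is a simple random sample from a *population* of $N\ge n$ units, with treatment and control potential outcomes $(a_j,b_j)$. The case $N=n$ is the usual finite population setting. As $n\to\infty$, we assume that:

- $n/N\to f\in[0,1]$;
- $p$ converges in $(0,1)$;
- the empirical distribution $\pi_N$ of the population converges weakly to a distribution $\pi$ on $\mathbb R^2$, with marginals $\mu$ and $\nu$.

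The population has *no ties* if the $a_j$ are distinct and the $b_j$ are distinct. We set $w=(2-1/f)_+$, with $w=0$ at $f=0$.

### 2.2. Valid confidence sets and their limits

A possibly randomized confidence set $\mathcal C_n$ of distributions on $\mathbb R^2$ is *valid* if, for every table, it contains the table's empirical distribution with probability at least $1-\alpha$ under the CRE. We allow either a fixed $\alpha\in(0,1)$ or $\alpha=1/n$.

We say that $\mathcal C_n$ *settles in* a weakly closed set $\mathcal S$ if $\mathbb P(\mathcal C_n\subset\mathcal U)\to1$ for every weakly open $\mathcal U\supset\mathcal S$. Our goal is the smallest set in which some valid sequence settles.

Let $\Pi(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$. For $v\in[0,1]$, define

$$
\mathcal I_v=\{v\pi+(1-v)\gamma:\gamma\in\Pi(\mu,\nu)\}=\{\rho\in\Pi(\mu,\nu):\rho\ge v\pi\}.
$$

Let $S_\rho(c)=\rho\{(a,b):a-b>c\}$. The Makarov bound is

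$$
\underline S(c)=\min_{\gamma\in\Pi(\mu,\nu)}S_\gamma(c)=\sup_y\{\nu(-\infty,y]-\mu(-\infty,y+c]\}.
$$

Hence the minimum of $S_\rho(c)$ over $\mathcal I_v$ is

$$
L_v(c)=vS_\pi(c)+(1-v)\underline S(c).
$$

The $k$th smallest effect exceeds $c$ exactly when more than $n-k$ effects exceed $c$. Bounds on $S(c)$ therefore give bounds on effect quantiles. Upper bounds follow by changing the signs of the outcomes.

## 3. Completely randomized experiments

### 3.1. Review of the usual impossibility argument and its limitation

If a table is drawn independently from $\gamma$, the law of the data depends only on the marginals of $\gamma$. A valid set therefore cannot consistently exclude a neighborhood of any coupling. This argument averages over tables, and it says nothing about a particular one.

Consider $Y_i(0)=i$ and $Y_i(1)=i+1/2$. These marginals allow all but one unit to be harmed. Yet if we subtract $1/2$ from the treated outcomes and pool them with the controls, we always obtain $1,\dots,n$ without repetition. Under a substantially different pairing, repetitions would be almost certain.

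To turn this observation into valid inference, we must also guard against tables with other marginals, including tables that are arranged to avoid repetitions.

### 3.2. A confidence set for the joint distribution

A *template* $\mathfrak t$ consists of disjoint intervals $I_1,\dots,I_K$, disjoint intervals $I_1',\dots,I_K'$, and integers $\ell_1,\dots,\ell_K\ge0$. Intervals may be single points. The template conjectures that many units lie in

$$
B_{\mathfrak t}=\bigcup_k I_k\times I_k',
$$

and that the count

$$
x_k=\#\{i:Y_i(1)\in I_k\}+\#\{i:Y_i(0)\in I_k'\}
$$

equals $\ell_k$ or $\ell_k+1$. Neither conjecture is assumed to be true.

Let $T_k$ count the treated outcomes in $I_k$, and let $C_k$ count the control outcomes in $I_k'$. Define

$$
X_k=\frac{T_k}{p}+\frac{C_k}{q},\qquad
Q_k=\frac{qT_k}{p^2}+\frac{pC_k}{q^2},\qquad
V_k=\frac{Q_k-(X_k-\ell_k)(X_k-\ell_k-1)}2 .
$$

Let $D_k$ be the unobserved number of units in $I_k\times I_k'$. Under independent Bernoulli$(p)$ assignment, $\mathbb EX_k=x_k$ and $\operatorname{Var}X_k=\mathbb EQ_k-2D_k$. Since $x_k$ is an integer,

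$$
\mathbb EV_k=D_k-\tfrac12(x_k-\ell_k)(x_k-\ell_k-1)\le D_k. \tag{2}
$$

Thus $V_k$ never overestimates the joint count $D_k$ on average, and it is unbiased when the conjecture about $x_k$ is right.

Identity (2) uses Neyman's (1923) variance formula in reverse: a small observed variation bounds the term that is usually inestimable. Treating an unusually good fit as evidence goes back to Fisher (1936).

A *catalog* is a prespecified countable collection of templates, with positive weights $\omega_{\mathfrak t}$ whose sum is at most one. For each template, put

$$
\Lambda=\frac{\max_k\ell_k}{\kappa}+\frac1{\kappa^2},\qquad h=\log\frac{2(n+1)}{\alpha\,\omega_{\mathfrak t}}.
$$

Let $\widehat{\mathcal C}_n$ consist of the distributions $\rho$ that meet two requirements. First, each marginal distribution function of $\rho$ is uniformly within $\{\log(8n/\alpha)/(2\kappa n)\}^{1/2}$ of the empirical distribution function of the corresponding arm. Second, for every template in the catalog,

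$$
n\,\rho(B_{\mathfrak t})\ \ge\ \sum_{k=1}^KV_k-90\,\Lambda\sqrt{Kh}. \tag{3}
$$

**Theorem 1.** For every CRE and every catalog, $\widehat{\mathcal C}_n$ is valid. In particular,

$$
\widehat L_n(c)=\inf_{\rho\in\widehat{\mathcal C}_n}S_\rho(c),\qquad c\in\mathbb R,
$$

are simultaneous $1-\alpha$ lower confidence bounds for the shares $n^{-1}\#\{i:\tau_i>c\}$.

In the example of Section 3.1, take $I_k=\{k+1/2\}$, $I_k'=\{k\}$ and $\ell_k=1$. Then $\sum_kV_k=n$ under every assignment. Theorem 1 certifies that a share $1-O(\sqrt{\log n/n})$ of the units have effect exactly $1/2$. The Makarov bound on the share with positive effects is $1/n$.

## 4. Sampling-based randomized experiments

### 4.1. The exact limit for the experimental units

We first describe what no procedure can do.

**Theorem 2.** Consider any sequence of populations as in Section 2.1, with or without ties, and any valid $\mathcal C_n$. For every $\rho\in\mathcal I_w$ and every neighborhood $\mathcal U$ of $\rho$,

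$$
\liminf_{n\to\infty}\mathbb P(\mathcal C_n\cap\mathcal U\ne\emptyset)>0.
$$

If $\alpha\to0$, this probability tends to one. In particular, every closed set in which $\mathcal C_n$ settles contains $\mathcal I_w$.

Theorem 2 applies even to procedures designed with full knowledge of the population.

The weight $w$ comes from a count. We can imitate the experiment with a table of *hybrid* units, each of which takes its treatment outcome from one population member and its control outcome from another. To avoid telltale repetitions, no member may be used twice. An intact unit uses one member and a hybrid uses two. So at least $2n-N$ units must stay intact, and none need to when $N\ge2n$.

To show that this count is the only obstacle, we use templates built from a candidate population. For each rectangle, take the population members inside it, with $I_j=\{a_j\}$, $I_j'=\{b_j\}$ and $\ell_j=1$. This gives at most $N^4$ nonempty templates. A catalog *lists* the population with weight $\omega$ if it gives each of them weight at least $\omega/N^4$.

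**Theorem 3.** Suppose that the populations have no ties and are listed with weights satisfying $\log(1/\omega)=o(n)$. Then $\widehat{\mathcal C}_n$ settles in $\mathcal I_w$. Consequently, for every sequence of populations without ties, $\mathcal I_w$ is the smallest closed set in which a valid sequence can settle.

**Corollary 1.** Let $c$ be a continuity point of $L_w$, and let $\epsilon>0$.

(a) No valid lower confidence bound for $n^{-1}\#\{i:\tau_i>c\}$ exceeds $L_w(c)+\epsilon$ with probability tending to one.

(b) Under the conditions of Theorem 3, $\mathbb P\{\widehat L_n(c)\ge L_w(c)-\epsilon\}\to1$. With $\alpha=1/n$, $\widehat L_n(c)\to L_w(c)$ in probability.

We draw three consequences. First, when $f\le1/2$, bounds that reach the Makarov bounds, such as those of Du and Li (2026), cannot be consistently improved by a fixed amount at any population.

Second, when $f>1/2$, the Makarov bound can be improved at every population without ties, unless it already equals the truth.

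Third, one procedure attains the limit simultaneously for any prespecified family of $e^{o(n)}$ populations without ties. Validity holds whether or not the family contains the true population.

**Remark 1.** The size $e^{o(n)}$ cannot be replaced by $e^{\epsilon n}$ for any $\epsilon>0$. Choose $f<1$ so close to one that $\binom Nn\le e^{\epsilon n}$, and regard each possible sample as a fully enrolled population. Suppose a procedure settled in $\{\pi\}$ along every sequence of these populations that converges to $\pi$. Averaging over samples would contradict Theorem 2 whenever $\Pi(\mu,\nu)\ne\{\pi\}$.

### 4.2. One procedure for a nonparametric class of populations

Theorem 3 may look like superefficiency at isolated populations. We now show that the gain persists, for a single catalog, when the outcome values, the marginals and the relation between the potential outcomes are all unknown.

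For integers $1\le d\le n$ and $1\le K\le2n$, take three polynomials $P_1,P_0,W$ of degree at most $d$ on $[0,1]$, with Chebyshev coefficients in $n^{-2}\mathbb Z\cap[-n,n]$. Let $I_k$ be the left-open, right-closed interval between $P_1((k-1)/K)$ and $P_1(k/K)$. Define $I_k'$ from $P_0$ in the same way, and set

$$
\ell_k=\big\lfloor n\{W(k/K)-W((k-1)/K)\}\big\rfloor .
$$

Keep the choices that give a template, each with weight $(2n^2)^{-1}(2n^3+1)^{-3(d+1)}$. We call this the *polynomial catalog*.

In this subsection the population may be random, with $\pi_N\to\pi$ in probability. Write $F_1,F_0$ for the distribution functions of $\mu,\nu$, and $F_{N1},F_{N0}$ for the marginal distribution functions of the population.

**Condition 1.** The following hold for some $\delta\in(0,1]$.

(i) Each $F_z$ has a positive, infinitely differentiable density on $\mathbb R$, and
$$\sup_y\mathbb E\{F_{Nz}(y)-F_z(y)\}^2=O(N^{-1-\delta}).$$

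(ii) There are infinitely differentiable functions $g_1,\dots,g_J$, with nowhere vanishing derivatives, whose graphs meet at finitely many points. All but $o_p(N)$ members satisfy $\min_i|a_j-g_i(b_j)|\le N^{-\delta}$.

**Theorem 4.** Use the polynomial catalog, and assume Condition 1.

(a) If $f=1$, then $\widehat{\mathcal C}_n$ settles in $\{\pi\}$.

(b) If $J=1$ and $f>1/2$, then $\widehat{\mathcal C}_n$ settles in $\mathcal I_{2f-1}$.

(c) If $F_1(a_j)=F_0(b_j)=(j-1/2)/N$ for all $j$, then $\widehat{\mathcal C}_n$ settles in the optimal set $\mathcal I_w$.

Condition 1 is used only for power. Part (ii) allows several response types, such as responders and nonresponders, so the treatment need not preserve ranks. In case (a), the confidence set recovers their shares and their effects from two unlabeled lists of outcomes.

Part (i) asks for marginals that are polynomially more regular than those of an independent sample. For example, split a uniform latent rank into strata of length of order $N^{-\delta}$. Draw ranks $U_j$ independently with proportional allocation, and set $(a_j,b_j)=(F_1^{-1}(U_j),F_0^{-1}(U_j))$. Only one stratum contributes to the variance of $F_{Nz}(y)$, so the rate in (i) holds. The analyst need not know the strata or $\delta$.

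The requirement $\delta>0$ in (i) cannot be relaxed to $\delta=0$. That case includes independent samples, to which the argument of Section 3.1 applies.

### 4.3. The exact limit for the whole population

Chen and Li (2024, Section 5) also infer effects among all $N$ members. Call a set *population-valid* if, for every population of size $N$, it contains $\pi_N$ with probability at least $1-\alpha$ over both sampling and assignment.

Fix $\alpha$, and suppose that $n_{\rm t}n_{\rm c}/N\to\lambda\in[0,\infty]$. With $d_{\rm TV}(\rho,\pi)=\sup_B|\rho(B)-\pi(B)|$, define

$$
\mathcal J_\lambda=\Big\{\rho\in\Pi(\mu,\nu):\ d_{\rm TV}(\rho,\pi)\le\frac{\log(1/\alpha)}{\lambda}\Big\}.
$$

**Theorem 5.**

(a) Every closed set in which a population-valid sequence settles contains $\mathcal J_\lambda$.

(b) For every sequence of populations without ties, some population-valid sequence settles in $\mathcal J_\lambda$.

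Thus the truth can be verified when $N=o(n^2)$, and the Makarov bounds are the limit when $\lambda\le\log(1/\alpha)$. The threshold differs from that of Section 4.1 because coverage is no longer required conditionally on the sample. A two-step method that first bounds the sample quantiles, such as Theorem 8 of Chen and Li (2024) applied with their CRE bounds, remains subject to Theorem 2.

The procedure in (b) checks whether the data could have come from one candidate population. Chen, Roth and Spiess (2025) use such a support test for binary outcomes. The scale $N\asymp n^2$ is the familiar birthday scale (Freedman 1977).

## 5. Illustration

Let $Y(0)$ be standard normal in the limit, and let every effect equal $0.5$. The Makarov bound on the share of units that benefit is $2\Phi(0.25)-1=0.197$. The table evaluates the limits from Section 4.

| Sampling fraction $f$ | $\le0.5$ | $0.6$ | $0.75$ | $0.9$ | $1$ |
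|---|---|---|---|---|---|
| Makarov bound | 0.197 | 0.197 | 0.197 | 0.197 | 0.197 |
| Guaranteed by the polynomial catalog under Condition 1 | 0.197 | 0.358 | 0.599 | 0.839 | 1 |
| Exact limit $L_w(0)$ | 0.197 | 0.465 | 0.732 | 0.911 | 1 |

The Makarov interval for the median effect is $[-0.85,\,1.85]$. For $f>2/3$ we have $w>1/2$, so every member of $\mathcal I_w$ has median effect exactly $0.5$.

## 6. Conclusion and discussion

For finite populations without ties, the limit of valid inference about the experimental units is $\mathcal I_{(2-1/f)_+}$. It agrees with the superpopulation answer up to a sampling fraction of one half, and then contracts to the truth.

These results describe what is possible in large experiments. The constant in (3) is crude, and we do not give an efficient algorithm for searching the polynomial catalog. No consistent gain is possible for independently sampled units. Heavy ties also remove information, as the binary results of Chen, Roth and Spiess (2025) show. We have not determined whether $2f-1$ is the best weight that a single procedure can guarantee over the whole class in Theorem 4(b).

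## References

Caughey, D., Dafoe, A., Li, X. and Miratrix, L. (2023). Randomisation inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. *J. R. Stat. Soc. B* 85, 1471–1491.

Chen, J., Roth, J. and Spiess, J. (2025). Testing monotonicity in a finite population. arXiv:2512.25032.

Chen, Z. and Li, X. (2024). Enhanced inference for distributions and quantiles of individual treatment effects in various experiments. arXiv:2407.13261.

Christy, N. and Kowalski, A. (2024). Counting defiers: a design-based model of an experiment can reveal evidence beyond the average effect. arXiv:2412.16352.

Copas, J. B. (1973). Randomization models for the matched and unmatched 2×2 tables. *Biometrika* 60, 467–476.

Du, J. and Li, X. (2026). Sharp design-based inference for quantiles of individual treatment effects. arXiv:2611.00607.

Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. *Random Structures Algorithms* 13, 99–124.

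Fan, Y. and Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26, 931–951.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1893–1901.

Fisher, R. A. (1936). Has Mendel's work been rediscovered? *Annals of Science* 1, 115–137.

Freedman, D. (1977). A remark on the difference between sampling with and without replacement. *J. Amer. Statist. Assoc.* 72, 681.

Heckman, J. J., Smith, J. and Clements, N. (1997). Making the most out of programme evaluations and social experiments. *Rev. Econ. Stud.* 64, 487–535.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Kim, D., Su, Y., Bowers, J. and Li, X. (2026). Randomization tests for distributions of individual treatment effects via combined rank statistics. arXiv:2605.08027.

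Kline, B. and Masten, M. A. (2025). Finite population identification and design-based sensitivity analysis. arXiv:2504.14127.

Makarov, G. D. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory Probab. Appl.* 26, 803–806.

Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in *Statist. Sci.* 5 (1990), 465–472.

Rüschendorf, L. (1982). Random variables with maximum sums. *Adv. Appl. Probab.* 14, 623–632.

Su, Y. and Li, X. (2024). Treatment effect quantiles in stratified randomized experiments and matched observational studies. *Biometrika* 111, 235–254.

# Supplementary material

Throughout, $A$ and $B$ denote the sets of population members whose treatment and control outcomes, respectively, are observed.

## A1. Proof of Theorem 1

Fix a table and a template. We first assign treatment by independent Bernoulli$(p)$ variables $Z_i$.

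**Step 1: one box.** Drop the index $k$, and put $U=2(V-D)/\Lambda$. We claim that

$$
U\le1,\qquad \mathbb Ee^{\theta U}\le\exp(61^2\theta^2)\quad(0\le\theta\le1). \tag{A1}
$$

Write $m=\ell+1/2$, $\xi=X-x$, $e=x-m$, $y=X-m=\xi+e$ and $\sigma^2=\operatorname{Var}X$. Since $Q\le X/\kappa$,

$$
2V=Q+\tfrac14-y^2\le\frac{m+y}{\kappa}+\tfrac14-y^2.
$$

Because $\kappa\le1/2$, we have $m/\kappa+1/4+1/(4\kappa^2)\le\Lambda$. Also $1/\kappa\le\sqrt\Lambda$. It follows that

$$
2V\le\Lambda,\qquad 2V\le\Lambda+\sqrt\Lambda\,|y|-y^2,\qquad \sigma^2\le x/\kappa\le\Lambda+\sqrt\Lambda\,|e|.
$$

The first inequality gives $U\le1$.

Suppose $|e|\ge5\sqrt\Lambda$. Then $|e|-\sigma\ge2\sqrt\Lambda$. By Cantelli's inequality, $|y|\ge2\sqrt\Lambda$ with probability at least $1/2$, and on that event $U\le-1$. Hence $\mathbb Ee^{\theta U}\le\cosh\theta$, which implies (A1).

Suppose instead that $|e|<5\sqrt\Lambda$. Then $\sigma^2\le6\Lambda$ and $\operatorname{Var}Q\le x/\kappa^3\le6\Lambda^2$. The independent centered summands of $\xi$ are bounded by $\sqrt\Lambda$, so

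$$\operatorname{Var}(\xi^2)\le2\sigma^4+\Lambda\sigma^2\le78\Lambda^2.$$

We have the decomposition

$$
\Lambda U=(Q-\mathbb EQ)-(\xi^2-\sigma^2)-2e\xi-(e^2-\tfrac14).
$$

Since $|e|\ge1/2$, this gives $\mathbb EU\le0$ and

$$\|U\|_2\le\sqrt6+\sqrt{78}+10\sqrt6+25<61.$$

The inequality $\exp(u)\le1+u+u^2$ for $u\le1$ now gives (A1).

**Step 2: all boxes.** Finner's (1992) inequality states that $\mathbb E\prod_kG_k\le\prod_k(\mathbb EG_k^2)^{1/2}$ for nonnegative functions $G_k$ of independent variables, provided each variable enters at most two of the functions. Each $Z_i$ enters at most two of the $U_k$. Therefore

$$
\mathbb E\exp\Big(\frac\theta2\sum_kU_k\Big)\le\exp(61^2K\theta^2/2).
$$

For $0\le z\le K$, Markov's inequality with $\theta=z/(61^2K)$ gives

$$
\mathbb P\Big\{\sum_k(V_k-D_k)>\Lambda z\Big\}\le\exp\Big(-\frac{z^2}{2\cdot61^2K}\Big).
$$

For $z>K$ the probability is zero. At $z=90\sqrt{Kh}$ it is therefore at most $e^{-h}$.

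**Step 3: the CRE.** The CRE is the Bernoulli design conditioned on $\sum_iZ_i=n_{\rm t}$. This event has probability at least $1/(n+1)$, because $n_{\rm t}$ is the binomial mode. Thus the table's empirical distribution violates (3) with probability at most $\alpha\omega_{\mathfrak t}/2$. Summing over the catalog gives at most $\alpha/2$.

For the marginals, apply Hoeffding's (1963) inequality for sampling without replacement at the at most $n$ jump points in each arm. A deviation larger than $\epsilon$ has probability at most $4n\exp(-2\kappa n\epsilon^2)$. This equals $\alpha/2$ at the stated tolerance. ∎

## A2. Proof of Theorem 2

### A2.1. Two lemmas

Given a finite partition of $\mathbb R^2$ into cells, a unit $(a_j,b_k)$ has *type* $(x,y)$ if member $j$ lies in cell $x$ and member $k$ lies in cell $y$.

**Lemma A1.** Let $\rho\in\Pi(\mu,\nu)$, let $\mathcal U$ be a neighborhood of $\rho$, and let $\pi_0$ be a measure with $\pi_0\le\pi$ and $\pi_0\le\rho$. For every sufficiently small $\epsilon>0$, there exist:

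- a partition into $\pi$-continuity cells $1,\dots,r$ with masses $\pi_x>0$;
- a positive matrix $(\gamma_{xy})$ with row and column sums $\pi_x$, such that $\gamma_{xx}\ge(1-\epsilon)\pi_0(x)$;
- a set of $o(N)$ exceptional members.

They have the following property. If the type proportions of a sequence of tables converge to $\gamma$, and a vanishing share of their units use exceptional members, then their empirical distributions eventually lie in $\mathcal U$.

*Proof.* We construct random points $\Xi,\Xi'\in\mathbb R^2$. With probability $\pi_0(\mathbb R^2)$, draw $\Xi=\Xi'$ from the normalized $\pi_0$. Otherwise, draw $(s,t)$ from the normalized $\rho-\pi_0$. Then draw $\Xi$ and $\Xi'$ from the normalized $\pi-\pi_0$, conditionally on $\Xi_1=s$ and on $\Xi'_2=t$, respectively. This is possible because the two residual measures have the same marginals. We obtain $\Xi\sim\pi$, $\Xi'\sim\pi$ and $(\Xi_1,\Xi_2')\sim\rho$.

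Metrize $\mathbb R^2$ by the maximum distance after applying $\arctan$ to each coordinate. Partition it into finitely many $\pi$-continuity sets of diameter below $\epsilon$. Merge the null sets into one cell of positive mass, and call the members in those null sets exceptional. Put

$$
\gamma_{xy}=(1-\epsilon)\,\mathbb P(\Xi\in x,\ \Xi'\in y)+\epsilon\,\pi_x\pi_y.
$$

On the event $\{\Xi\in x,\ \Xi'\in y\}$, every nonexceptional unit of type $(x,y)$ is almost surely within $\epsilon$ of $(\Xi_1,\Xi_2')$. The tables are therefore within Prokhorov distance $2\epsilon+o(1)$ of $\rho$. ∎

Call random vectors $G_n\in\mathbb Z^d$ *spread around* $c_n\in\mathbb R^d$ if, for all sets $E_n\subset\mathbb Z^d$,

$$
\mathbb P(G_n\in E_n)\to0
\iff
\#\{z\in E_n:\|z-c_n\|_\infty\le M\sqrt n\}=o(n^{d/2})\ \text{ for every }M.
$$

Changing the center by $O(\sqrt n)$ does not affect this property. Two sequences that are spread around the same center are mutually contiguous.

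**Lemma A2.**

(a) Suppose $(G_n-c_n)/\sqrt n$ is tight and, for each $M$, $\mathbb P(G_n=z)\asymp n^{-d/2}$ uniformly over $\|z-c_n\|_\infty\le M\sqrt n$. Then $G_n$ is spread around $c_n$.

(b) Being spread is preserved by integer translations and by a fixed surjective homomorphism $\mathbb Z^d\to\mathbb Z^{d'}$, with the center mapped accordingly.

*Proof.* Part (a) follows by summing over the window and using tightness outside it. For (b), translations are immediate. After a change of integer basis, the homomorphism is a coordinate projection. Taking the preimage of a set then multiplies its window counts by a factor of order $n^{(d-d')/2}$. ∎

By Stirling's formula and Chebyshev's inequality, the hypotheses of (a) hold for a multivariate hypergeometric vector, with one coordinate omitted and centered at its mean. This requires that the number of draws be of order $n$, that the color proportions stay away from zero, and that the sampling fraction stay away from one.

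### A2.2. Proof of the theorem

If $f=1$, then $\mathcal I_w=\{\pi\}$. The claim follows from validity, because the sample's empirical distribution converges to $\pi$. Assume from now on that $f<1$.

**Step 1: an imitating table.** Take $\mathcal U$ open. After moving $\rho$ slightly toward $\pi$, we may assume that $\rho\ge w'\pi$ for some $w'>w$. Apply Lemma A1 with $\pi_0=w'\pi$ and with $\epsilon$ so small that $\gamma_{xx}>w\pi_x$.

Let $N_x$ be the number of members in cell $x$. Choose integers $n_x=nN_x/N+O(1)$ that sum to $n$. Choose nonnegative integers $m_{xy}$ with row and column sums $n_x$ and with $m_{xy}/n\to\gamma_{xy}$. Since $\gamma$ is positive, this can be done for large $n$ by rounding and then adjusting the last row and column.

Form a table with $m_{xx}$ intact members from cell $x$ and, for $x\ne y$, with $m_{xy}$ hybrids of type $(x,y)$. Fill all positions uniformly at random from the relevant cells, using no member twice. Cell $x$ must supply $2n_x-m_{xx}$ members. This is possible for large $n$, since

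$$
\frac{2n_x-m_{xx}}{N_x}\longrightarrow f\Big(2-\frac{\gamma_{xx}}{\pi_x}\Big)<1.
$$

The last inequality uses $f(2-w)=\min(2f,1)$.

Let $\mathbb P^*$ be the law obtained by running the CRE on this random table. By Lemma A1 and validity,

$$
\mathbb P^*(\mathcal C_n\cap\mathcal U\ne\emptyset)\ge1-\alpha-o(1). \tag{A2}
$$

**Step 2: reduction to counts.** Under both $\mathbb P$ and $\mathbb P^*$, the sets $A$ and $B$ are disjoint and determine the data. Both laws are invariant under permutations of the members within cells. Given the cell counts $(A_x,B_x)_{x\le r}$, the pair $(A,B)$ is therefore uniform under both laws. It suffices to compare the laws of

$$G_n=(A_x,B_x)_{x<r}\in\mathbb Z^{2r-2}.$$

**Step 3: contiguity.** Under $\mathbb P$, the vector $(A_x)$ is hypergeometric, and so is $(B_x)$ given $(A_x)$. Both sampling fractions stay away from one because $f<1$. By Lemma A2(a), $G_n$ is spread around $(n_{\rm t}N_x/N,\ n_{\rm c}N_x/N)_{x<r}$.

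Under $\mathbb P^*$, the numbers $t_{xy}$ of treated units of each type form a hypergeometric vector. With $t_{rr}$ omitted, this vector is spread. Moreover,

$$
A_x=\sum_yt_{xy},\qquad B_y=n_y-\sum_xt_{xy}.
$$

The linear part of the map to $G_n$ is onto $\mathbb Z^{2r-2}$, because $t_{xr}$ and $t_{ry}$ can be varied freely for $x,y<r$. By Lemma A2(b), $G_n$ is spread around $(pn_x,qn_x)_{x<r}$.

The two centers differ by $O(1)$. Hence the two laws of $G_n$ are mutually contiguous. By Step 2, so are the two laws of the data and any auxiliary randomization.

If $\mathbb P(\mathcal C_n\cap\mathcal U\ne\emptyset)$ tended to zero along a subsequence, the same would hold under $\mathbb P^*$, contradicting (A2). If $\alpha\to0$, the complementary event has vanishing probability under $\mathbb P^*$, and hence under $\mathbb P$.

Finally, a point of $\mathcal I_w$ outside a closed set $\mathcal S$ can be separated from $\mathcal S$ by disjoint open sets. So $\mathcal C_n$ cannot settle in such an $\mathcal S$. ∎

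## A3. Proofs of Theorem 3 and Corollary 1

Fix a countable dense set of real numbers that contains no atom of $\mu$ or $\nu$. A *grid rectangle* is a closed bounded rectangle with endpoints in this set. Its boundary is null under every coupling of $\mu$ and $\nu$.

**Lemma A3.** Let $\mathcal R$ be a family of grid rectangles. Suppose that $\pi$-almost every point has an open neighborhood all of whose grid rectangles belong to $\mathcal R$. If

$$
\inf_{\rho\in\widehat{\mathcal C}_n}\rho(R)\ge v\pi(R)-o_p(1)\qquad\text{for each }R\in\mathcal R,
$$

then $\widehat{\mathcal C}_n$ settles in $\mathcal I_v$.

*Proof.* Open sets are countable unions of grid rectangles with null overlaps. So a coupling with $\rho(R)\ge v\pi(R)$ for all $R\in\mathcal R$ dominates $v\pi$ on each of the stated neighborhoods. It therefore belongs to $\mathcal I_v$.

Enumerate $\mathcal R$ as $R_1,R_2,\dots$, and let $\mathcal U\supset\mathcal I_v$ be open. For some $m$, $\mathcal U$ contains every $\rho$ whose marginals are within Lévy distance $1/m$ of $\mu,\nu$ and which satisfies $\rho(R_i)\ge v\pi(R_i)-1/m$ for $i\le m$. Otherwise the counterexamples would form a tight sequence with a limit point in $\mathcal I_v\setminus\mathcal U$.

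The empirical distributions of the two arms converge to $\mu$ and $\nu$ in probability. So all members of $\widehat{\mathcal C}_n$ meet these finitely many requirements with probability tending to one. ∎

**Proof of Theorem 3.** If $f\le1/2$, apply Lemma A3 with $v=0$.

Let $f>1/2$, and fix a grid rectangle $R$ with $\pi(R)>0$. Use the template of the set $H$ of members in $R$. Since there are no ties, $T_j+C_j\le1$. Checking the three possible cases with $\ell_j=1$ gives $V_j=T_j/p+C_j/q-1$. Thus

$$
\frac1n\sum_{j\in H}V_j=\frac{|A\cap H|}{n_{\rm t}}+\frac{|B\cap H|}{n_{\rm c}}-\frac{|H|}{n}
=\Big(2-\frac1f\Big)\frac{|H|}{N}+o_p(1). \tag{A3}
$$

Here $|H|/N\to\pi(R)$. The penalty in (3) is $o(n)$, since $\Lambda=O(1)$, $K=O(n)$ and $h=o(n)$. As $B_{\mathfrak t}\subset R$, Lemma A3 applies with $v=w$. Minimality follows from Theorem 2. ∎

**Proof of Corollary 1.** (a) A valid lower bound $L$ defines the valid set $\{\rho:S_\rho(c)\ge L\}$. Choose $c'<c$ with $L_w(c')<L_w(c)+\epsilon$. The set

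$$\{\rho:\rho(a-b\ge c)<L_w(c)+\epsilon\}$$

is open, and it contains a minimizer of $S_\rho(c')$ over $\mathcal I_w$. Whenever the valid set meets it, $L<L_w(c)+\epsilon$. Now apply Theorem 2.

(b) The set $\{\rho:S_\rho(c)>L_w(c)-\epsilon\}$ is open and contains $\mathcal I_w$, so Theorem 3 gives the first claim. The second follows by combining it with the argument for (a) when $\alpha\to0$. ∎

## A4. Proof of Theorem 4

We may assume $f>1/2$, since otherwise part (c) follows from Lemma A3 with $v=0$.

Put $d=\lceil n^{\delta/4}\rceil$. The Chebyshev coefficients of an infinitely differentiable function on $[0,1]$ decay faster than any power. Truncating at degree $d$ and rounding therefore gives a catalog polynomial with uniform error $o(1/n)$. The same holds for a sequence of functions whose derivatives of each order are uniformly bounded. Templates of this degree have $h=O(n^{\delta/4}\log n)$.

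**Step 1: the template for (a) and (b).** By Condition 1(ii), $\pi$ is carried by the graphs $a=g_i(b)$. Let $\mathcal R$ consist of the grid rectangles that meet at most one graph. The crossing points are $\pi$-null, so this family is admissible in Lemma A3.

Fix $R\in\mathcal R$ with $\pi(R)>0$, and let $g$ be the function whose graph it meets. Choose an interval $[y_0,y_1]$ in the interior of $\{y:(g(y),y)\in R\}$, and put

$$R'=g([y_0,y_1])\times[y_0,y_1].$$

We can make $\pi(R')$ arbitrarily close to $\pi(R)$.

Let $y(s)=y_0+s(y_1-y_0)$ and $K=\lceil n^{\delta/2}\rceil$. Choose $P_0$, $P_1$ and $W$ within $o(1/n)$ of

$$
y(s),\qquad g(y(s)),\qquad F_0(y(s))+\operatorname{sign}(g')\,F_1(g(y(s))),
$$

respectively. For large $n$, these define a template with $B_{\mathfrak t}\subset R$ and

$$\ell_k=n\{\mu(I_k)+\nu(I_k')\}+O(1).$$

Since $\Lambda=O(n/K)$, the penalty in (3) is $O(n\sqrt{h/K})=o(n)$.

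**Step 2: population counts.** Let $N_{1k}$ and $N_{0k}$ count the members with $a_j\in I_k$ and with $b_j\in I_k'$. Put $N_z=\sum_kN_{zk}$, and let $D$ count the members in $B_{\mathfrak t}$. Write $f_n=n/N$. Condition 1(i) gives

$$
\sum_k\{f_n(N_{1k}+N_{0k})-\ell_k-\tfrac12\}^2=O_p(KN^{1-\delta})=o_p(n). \tag{A4}
$$

Consequently,

$$
M:=\sum_k(N_{1k}+N_{0k})^2=O_p(N^2/K)=o_p(N^2).
$$

The other graphs are at positive distance from $R$. So all but $o_p(N)$ members in $R'$ satisfy $|a_j-g(b_j)|\le N^{-\delta}$. Such a member can lie outside $B_{\mathfrak t}$ only if $b_j$ is within $O(N^{-\delta})$ of one of the $K+1$ cut points. By Condition 1(i), the expected share of members that close to a cut point is

$$O\{K(N^{-\delta}+N^{-(1+\delta)/2})\}=o(1).$$

Hence $D/N\ge\pi(R')-o_p(1)$.

**Step 3: the statistic.** Condition on the population. Define

$$
\phi_j=\frac{\mathbb 1(j\in A)}p-f_n,\qquad \psi_j=\frac{\mathbb 1(j\in B)}q-f_n,\qquad
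\zeta_{jk}=\phi_j\mathbb 1(a_j\in I_k)+\psi_j\mathbb 1(b_j\in I_k').
$$

Then $X_k-f_n(N_{1k}+N_{0k})=\sum_j\zeta_{jk}$. We split $\sum_k(\sum_j\zeta_{jk})^2$ into diagonal and off-diagonal parts.

The diagonal part $\sum_{j,k}\zeta_{jk}^2$ has variance $O(N)$ and mean

$$
(f_n/p-f_n^2)N_1+(f_n/q-f_n^2)N_0-2f_n^2D. \tag{A5}
$$

The off-diagonal part is a sum of at most $M$ products of two centered factors with distinct indices. The pairs $(\phi_j,\psi_j)$ are a random permutation of bounded values that sum to zero. Hence the conditional mean of one factor, given the values at a bounded number of other indices, is minus the sum of those values divided by the number of remaining indices.

Expand the square of the off-diagonal part, and apply this identity once or twice. There are:

- $O(M)$ terms with two distinct indices, each of mean $O(1)$;
- $O(MN)$ terms with three distinct indices, each of mean $O(N^{-1})$;
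- $O(M^2)$ terms with four distinct indices, each of mean $O(N^{-2})$.

The second moment is $O(M)$, so the off-diagonal part is $o_p(N)$.

By (A4) and the triangle inequality in $\mathbb R^K$, the sum $\sum_k(X_k-\ell_k-1/2)^2$ therefore equals (A5) up to $o_p(n)$. Also,

$$\sum_kQ_k=f_n(N_1q/p+N_0p/q)+o_p(n).$$

Subtracting gives

$$
\frac1n\sum_kV_k=f\,\frac DN-(1-f)\frac{N_1+N_0}{2N}+o_p(1).
$$

If $f=1$, this is at least $\pi(R')-o_p(1)$. If $J=1$, then both $N_z/N$ converge to $\pi(R')$, and it is at least $(2f-1)\pi(R')-o_p(1)$. Letting $\pi(R')\uparrow\pi(R)$ and applying Lemma A3 proves (a) and (b).

**Step 4: part (c).** Fix a grid rectangle $R$ with $\pi(R)>0$. The set

$$\{u:(F_1^{-1}(u),F_0^{-1}(u))\in R\}$$

is a compact subinterval of $(0,1)$ of length $\pi(R)$. Choose $j_0$ and $K$ so that $j_0/N$ and $(j_0+K)/N$ converge to interior points arbitrarily near its ends.

Let $P_z$ approximate $F_z^{-1}((j_0+sK)/N)$, and let $W$ approximate $3Ks/(2n)$. For large $n$, we have $B_{\mathfrak t}\subset R$ and $\ell_k=1$. Moreover, $I_k$ and $I_k'$ contain the outcomes of member $j_0+k$ and of no other member. Thus (A3) holds with $|H|=K$, and the penalty is $o(n)$. Lemma A3 with $v=w$ completes the proof. ∎

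## A5. Proof of Theorem 5

### A5.1. Proof of part (a)

If $\lambda=\infty$, the claim follows from validity. Otherwise, let $\mathcal U$ be an open neighborhood of $\rho\in\mathcal J_\lambda$. After moving $\rho$ slightly toward $\pi$, we have $\lambda\,d_{\rm TV}(\rho,\pi)<\log(1/\alpha)$. Apply Lemma A1 with $\pi_0=\pi\wedge\rho$ and with $\epsilon$ so small that

$$\Delta=\sum_{x\ne y}\gamma_{xy}\quad\text{satisfies}\quad\lambda\Delta<\log(1/\alpha).$$

Choose nonnegative integers $m_{xy}$ with row and column sums $N_x$ and with $m_{xy}/N\to\gamma_{xy}$. Set aside $m_{xx}$ members of cell $x$. Divide the rest of that cell once into source blocks of sizes $m_{xy}$, and once into target blocks of sizes $m_{yx}$, for $y\ne x$.

Let $\sigma$ fix the members set aside. Let it map each source block $(x,y)$ to the corresponding target block in cell $y$, by independent uniform bijections. For large $n$, the population $(a_j,b_{\sigma(j)})$ has its empirical distribution in $\mathcal U$. Write $\mathbb P^*$ for the law of an experiment sampled from it.

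Under $\mathbb P$, the pair $(A,B)$ is uniform subject to $A\cap B=\emptyset$. Under $\mathbb P^*$ and given $\sigma$, it is uniform subject to $\sigma(A)\cap B=\emptyset$. These two collections of pairs have the same size. So, for disjoint $A$ and $B$,

$$
\mathbb P^*(A,B)=\mathbb P(A,B)\ \mathbb P_\sigma\{\sigma(A)\cap B=\emptyset\}.
$$

Under $\mathbb P$, source block $(x,y)$ contains $s=(1+o_p(1))n_{\rm t}\gamma_{xy}$ members of $A$. Its target block contains $t=(1+o_p(1))n_{\rm c}\gamma_{xy}$ members of $B$. Since $n/N\to0$, the bijection avoids a match with probability

$$
\prod_{i=0}^{s-1}\Big(1-\frac{t}{m_{xy}-i}\Big)=e^{-\lambda\gamma_{xy}}+o_p(1).
$$

Multiplying over blocks and using population validity gives

$$
\alpha\ \ge\ \mathbb P^*(\mathcal C_n\cap\mathcal U=\emptyset)\ \ge\ e^{-\lambda\Delta}\,\mathbb P(\mathcal C_n\cap\mathcal U=\emptyset)-o(1).
$$

Thus $\limsup\mathbb P(\mathcal C_n\cap\mathcal U=\emptyset)\le\alpha e^{\lambda\Delta}<1$, which proves (a). ∎

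### A5.2. Proof of part (b)

Give a treatment outcome the label $j$ if it equals $a_j$, and give a control outcome the label $j$ if it equals $b_j$. All other outcomes receive the label $*$. Let $E$ be the event that the observed labels are distinct and that none is $*$. Under the given population, $E$ is certain.

For another population of size $N$ with empirical distribution $\rho$, write $\mathbb P_\rho$ for the law of the experiment. We claim that, for each $\Delta\in(0,1]$,

$$
\limsup_{n\to\infty}\ \sup_{d_{\rm TV}(\rho,\pi_N)\ge\Delta}\mathbb P_\rho(E)\le e^{-\lambda\Delta}. \tag{A6}
$$

**Step 1: independent sampling.** The claim is trivial for $\lambda=0$. Otherwise fix a finite $\lambda'\in(0,\lambda)$, and put $\eta=\{\lambda'/(pqN)\}^{1/2}$, which tends to zero. Independently make each member treated with probability $\eta p$, a control with probability $\eta q$, and unobserved otherwise.

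With probability tending to one, the two groups have sizes at most $n_{\rm t}$ and $n_{\rm c}$. They can then be completed at random to the actual design. Since $E$ passes to subsamples, it suffices to bound its probability under this independent scheme.

Let $M_j$ and $M_*$ count the appearances of each label. Occupancy counts of independently placed balls are negatively associated (Dubhashi and Ranjan 1998). Hence

$$
\mathbb P(E)\le\mathbb P(M_*=0)\prod_{j=1}^N\mathbb P(M_j\le1).
$$

**Step 2: one label.** Member $i$ reveals label $j$ with probability $\eta c_{ij}$, where $c_{ij}\in\{0,p,q,1\}$. Let $u_j$ and $v_j$ count the treatment and control outcomes that carry label $j$, and let $D_j$ count the members that carry it in both outcomes. Put

$$z_j=\sum_ic_{ij}=pu_j+qv_j,$$

and define $z_*$ in the same way. Then $z_*+\sum_jz_j=N$.

Consider any group of members with $c_{ij}>0$ and total weight $z=\sum_ic_{ij}<7$. It has at most $7/\kappa$ members. The probability that it reveals $j$ at least twice is therefore at least

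$$
\beta_n\Big(z^2-\sum_ic_{ij}^2\Big),\qquad \beta_n=\tfrac12\eta^2(1-\eta)^{7/\kappa},
$$

where the sums run over the group. Define

$$
G_j=2z_j-1-p^2u_j-q^2v_j-2pq\,\mathbb 1(D_j>0).
$$

If $z_j<3$, use a single group. Since $z_j\ge D_j$,

$$
z_j^2-\sum_ic_{ij}^2-G_j=(z_j-1)^2-2pq(D_j-1)_+\ge0.
$$

If $z_j\ge3$, split the members into groups with weights in $[3,7)$. The groups are independent, and each has $z^2-\sum_ic_{ij}^2\ge z^2-z\ge2z$. These quantities sum to at least $2z_j\ge G_j$.

In both cases, $-\log\mathbb P(M_j\le1)\ge\beta_nG_j$. Also, $-\log\mathbb P(M_*=0)\ge\eta z_*\ge2\beta_nz_*$.

**Step 3: summation.** We have $\sum_ju_j\le N$, $\sum_jv_j\le N$ and

$$\#\{j:D_j>0\}=N\{1-d_{\rm TV}(\rho,\pi_N)\}.$$

Consequently,

$$
-\log\mathbb P(E)\ \ge\ \beta_n\Big(2z_*+\sum_jG_j\Big)\ \ge\ 2\beta_npqN\,d_{\rm TV}(\rho,\pi_N).
$$

Since $2\beta_npqN\to\lambda'$, letting $\lambda'\uparrow\lambda$ proves (A6).

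**Step 4: the confidence set.** Require each marginal distribution function of $\rho$ to be uniformly within $n^{-1/4}$ of the empirical one in its arm. Apply Hoeffding's inequality at $n$ evenly spaced quantiles and their left limits. It shows that the population that generated the data fails this requirement with probability at most some $\alpha_n'\to0$, uniformly over populations.

Take all empirical distributions $\rho$ of populations of size $N$ that meet this requirement. If $E$ occurs, remove those with $\mathbb P_\rho(E)\le\alpha-\alpha_n'$. For the finitely many $n$ with $\alpha_n'\ge\alpha$, use all distributions instead. This set is population-valid by a union bound.

Under the given population, $E$ always occurs. By (A6), for each $\Delta>\log(1/\alpha)/\lambda$, every retained $\rho$ satisfies $d_{\rm TV}(\rho,\pi_N)<\Delta$ once $n$ is large. The marginals of the retained distributions converge to $\mu$ and $\nu$ in probability, uniformly over the set.

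Total variation distance is jointly lower semicontinuous under weak convergence. The tightness argument of Lemma A3 therefore shows that the set settles in $\mathcal J_\lambda$. ∎
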